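# A SHORT PROOF OF SCALE-CONSISTENCY FOR GLOBAL LAPLACIAN PROPAGATION

Claude

*Autonomous unpublished manuscript*

## 1 INTRODUCTION

A graph neural network that is used at several resolutions should embed a graph and its coarse description at nearby points. The paper *On Multi-Scale Graph Representation Learning* (Anonymous; below, "the source") shows that networks built from global Laplacian propagation matrices do so. Its main theorem says that, as the edge weights inside clusters diverge, the embeddings $F_\omega$ of the fine graphs converge to the embedding $\underline F$ of the coarse graph.

Its proof has four stages. It establishes convergence of resolvents (following Koke, 2024), passes to heat kernels by contour integration, integrates these over time, and tracks errors through the layers. Koke et al. (2026) also argue through heat kernels, relying on the resolvent theory of Koke (2026a; 2026b). Here we replace the first three stages by one estimate on a Laplacian eigenvector, and the fourth by an exact identity. The only spectral tool is the diagonalization of a self-adjoint matrix. The proof covers every continuous filter for which the theorem is true, and gives the optimal rate for the class containing exponential and resolvent filters.

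## 2 SCALE-CONSISTENCY REQUIRES DECAYING FILTERS

Let $G_\omega$ be undirected graphs on the same $N$ nodes, with fixed node weights $\mu_i>0$ and edge weights $A_{ij}\geqslant0$ depending on $\omega$. Norms and adjoints refer to $\langle x,y\rangle=\sum_i\mu_ix_iy_i$. The Laplacian $L=L_\omega$ is given by $(Lx)_i=\mu_i^{-1}\sum_jA_{ij}(x_i-x_j)$. It is self-adjoint, with

$$\langle x,Lx\rangle=\sum_{i<j}A_{ij}(x_i-x_j)^2. \tag{1}$$

Fix a partition of the nodes into connected clusters, not all singletons. Write $L=L_{\rm high}+L_{\rm reg}$, where $L_{\rm high}$ contains the edges inside clusters and $L_{\rm reg}$ those between clusters.

The coarse graph $\underline G$ has one node of weight $\underline\mu_R=\sum_{i\in R}\mu_i$ for each cluster $R$. Its edge weights are $\underline A_{RP}$ and its Laplacian is $\underline L$. Signals pass between the graphs by averaging and copying:

$$(J^\downarrow x)_R=\frac1{\underline\mu_R}\sum_{i\in R}\mu_ix_i,\qquad (J^\uparrow y)_i=y_R\quad(i\in R).$$

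With $\lambda_1$ the smallest non-zero eigenvalue, set

$$\gamma=\lambda_1(L_{\rm high}),\qquad b=\|L_{\rm reg}\|,\qquad \varepsilon=\|J^\downarrow LJ^\uparrow-\underline L\|.$$

**Definition 2.1.** *The graphs $G_\omega$ **collapse onto** $\underline G$ if, as $\omega\to\infty$, we have $\gamma\to\infty$ and $\sum_{i\in R,\,j\in P}A_{ij}\to\underline A_{RP}$ for all clusters $R\neq P$.*

In Appendix A of the source these sums equal $\underline A_{RP}$. We ask only for convergence, which also covers its molecular graphs (Appendix D below). The source allows some edges inside clusters to count as regular. Moving them to $L_{\rm high}$ can only raise $\gamma$ and lower $b$, so our convention loses nothing.

Given finitely many matrices $T=(T_k)_k$, a network of depth $K\geqslant1$ computes

$$X^0=X,\qquad X^\ell=\rho\Big(\sum_kT_kX^{\ell-1}W_k^\ell+\mathbb 1\beta^\ell\Big),\qquad \Phi(T,X)=X^K.$$

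The biases $\beta^\ell$ are row vectors, and $\rho$ is a 1-Lipschitz function applied entrywise, such as ReLU. The readout is $\Omega(X)_j=\sum_i\mu_i|X_{ij}|$, with $\underline\mu$ in place of $\mu$ on $\underline G$. For filters $\Psi=(\psi_k)_k$, the embeddings to be compared are

$$F_\omega=\Omega\big(\Phi(\Psi(L_\omega),X)\big),\qquad \underline F=\Omega\big(\Phi(\Psi(\underline L),J^\downarrow X)\big).$$

**Example 2.2.** Join two nodes of weight one by an edge of weight $\omega$, and let them form one cluster. The input $X=(1,-1)^\top$ satisfies $LX=2\omega X$ and $J^\downarrow X=0$. One ReLU layer with filter $\psi$, weight one and no bias gives $F_\omega=|\psi(2\omega)|$ and $\underline F=0$. Scale-consistency thus forces $\psi$ to vanish at infinity.

## 3 DECAYING FILTERS ARE SCALE-CONSISTENT

**Definition 3.1.** *A **decaying filter** is a continuous function $\psi:[0,\infty)\to\mathbb R$ that tends to zero at infinity. If $\psi$ is continuously differentiable, we set $M(\psi)=\sup_x(1+x)^2|\psi'(x)|$. Otherwise we set $M(\psi)=\infty$.*

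The source's global Laplacian propagation matrices $\int_0^\infty e^{-tL}\hat\psi(t)\,dt$ come from decaying filters, provided $\hat\psi$ has no point mass at $t=0$ (Appendix B). The source leaves this proviso implicit, and by Example 2.2 its theorem is false without it. Its two filter families, $e^{-tx}$ and $(x+s)^{-k}$ with $t,s>0$ and $k\geqslant1$, both have $M(\psi)<\infty$.

**Theorem 3.2.** *Let $G_\omega$ collapse onto $\underline G$, and let the $\psi_k$ be decaying filters. For every depth, all weights and biases, and every input $X$,*

$$\|\Phi(\Psi(L_\omega),X)-J^\uparrow\Phi(\Psi(\underline L),J^\downarrow X)\|\to0\qquad\text{and}\qquad\|F_\omega-\underline F\|\to0.$$

*If all $M(\psi_k)$ are finite, both quantities are $\mathcal O(1/\gamma+\varepsilon)$.*

The proof is in Appendices A–C. An eigenvector of $L$ with eigenvalue $\lambda$ differs from its cluster averages by $\mathcal O((1+\lambda)/\gamma)$. Up to $\varepsilon$, these averages solve the coarse eigenvalue equation with the same accuracy. The filter damps both errors by $1/(1+\lambda)$, so one bound holds across the whole spectrum. Appendix D recovers the source's quantitative estimates and is not needed for the proof.

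The ingredients have precedents. Splitting a filter error into a Laplacian error and a reconstruction error is the idea behind the transferability inequality of Levie et al. (2021), the closest earlier argument. Reconstruction errors on a chosen subspace also underlie the coarsening guarantees of Loukas (2019) and Joly & Keriven (2024). Inequality (4) below is a residual bound in the manner of Davis & Kahan (1970). The approximation step in Appendix B is standard (cf. Reed & Simon, 1980, Theorem VIII.20), and the source already uses that $\rho$ commutes with $J^\uparrow$. Our contribution is the cancellation of the factor $1+\lambda$, which lets these ingredients prove the theorem without a frequency cutoff or a prior convergence theorem.

For exponentials, related limits have been obtained by spectral analysis (Glück, 2015), an adiabatic theorem (Burgarth et al., 2019) and Grönwall's inequality (Fornace & Lindsey, 2025, Lemma D.1). The argument below needs no resolvent identity, contour integral or differential equation. Like the source, it concerns finite undirected graphs; Koke (2026b) also treats infinite and directed ones.

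## MEANINGFULNESS STATEMENT

Models of biological systems are often trained at one resolution and applied at another. Example 2.2 and Theorem 3.2 give an exact criterion for the networks considered here: a continuous filter guarantees consistency under the collapse of clusters if and only if it vanishes at infinity.

## REFERENCES

Anonymous. On multi-scale graph representation learning. Manuscript under double-blind review.

Daniel Burgarth, Paolo Facchi, Hiromichi Nakazato, Saverio Pascazio, and Kazuya Yuasa. Generalized adiabatic theorem and strong-coupling limits. *Quantum*, 3:152, 2019.

Chandler Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7(1):1–46, 1970.

Mark Fornace and Michael Lindsey. An approximation theory for Markov chain compression. arXiv:2506.22918, 2025.

Jochen Glück. A note on approximation of operator semigroups. arXiv:1511.02329, 2015.

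Antonin Joly and Nicolas Keriven. Graph coarsening with message-passing guarantees. arXiv:2405.18127, 2024.

Christian Koke. Strong connectivity in graphs: Norm resolvent convergence to effective descriptions, 2024. Cited as reproduced in Appendix A of the source.

Christian Koke. Large coupling convergence beyond definiteness. arXiv:2601.18055, 2026a.

Christian Koke. Di-graphs with tightly connected clusters: Effective graph Laplacians and resolvent convergence. arXiv:2601.18057, 2026b.

Christian Koke, Yuesong Shen, Abhishek Saroha, Marvin Eisenberger, Bastian Rieck, Michael Bronstein, and Daniel Cremers. Graph neural networks are not continuous across graph resolutions. In *International Conference on Machine Learning*, 2026. arXiv:2605.31315.

Ron Levie, Wei Huang, Lorenzo Bucci, Michael Bronstein, and Gitta Kutyniok. Transferability of spectral graph convolutional neural networks. *Journal of Machine Learning Research*, 22, 2021. arXiv:1907.12972.

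Andreas Loukas. Graph reduction with spectral and cut guarantees. *Journal of Machine Learning Research*, 20, 2019. arXiv:1808.10650.

Michael Reed and Barry Simon. *Methods of Modern Mathematical Physics I: Functional Analysis*. Academic Press, revised edition, 1980.

## A COARSE-GRAINING AN EIGENVECTOR

We first record what the definitions give. The maps $J^\uparrow$ and $J^\downarrow$ are adjoint, and $J^\downarrow J^\uparrow=Id$. So both have norm one, and $J^\uparrow J^\downarrow$ projects orthogonally onto the signals that are constant on clusters. By (1) and connectedness, these signals form the kernel of $L_{\rm high}$. Hence

$$J^\downarrow L_{\rm high}=0,\qquad \gamma\,\|x-J^\uparrow J^\downarrow x\|\leqslant\|L_{\rm high}x\|. \tag{2}$$

Putting $x=J^\uparrow y$ in (1) shows that $J^\downarrow LJ^\uparrow$ is the Laplacian with edge weights $\sum_{i\in R,\,j\in P}A_{ij}$. Under collapse, therefore, $\varepsilon\to0$. Also $b=\mathcal O(1)$, since each weight between clusters is at most one of these convergent sums.

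We now bound the filter error $D(\psi)=\psi(L)-J^\uparrow\psi(\underline L)J^\downarrow$.

**Theorem A.1.** *For a decaying filter with $M=M(\psi)<\infty$,*

$$\|D(\psi)\|\leqslant M\sqrt N\left(\frac{(1+b)^2}{\gamma}+\varepsilon\right).$$

*Proof.* For $\lambda,\nu\geqslant0$, integrating $|\psi'(x)|\leqslant M(1+x)^{-2}$ gives

$$|\psi(\lambda)|\leqslant\frac M{1+\lambda},\qquad|\psi(\lambda)-\psi(\nu)|\leqslant\frac M{1+\lambda}\,|\lambda-\nu|. \tag{3}$$

Let $Lu=\lambda u$ with $\|u\|=1$. Write $u=J^\uparrow v+q$, where $v=J^\downarrow u$. By (2),

$$\gamma\|q\|\leqslant\|L_{\rm high}u\|=\|\lambda u-L_{\rm reg}u\|\leqslant(1+\lambda)(1+b). \tag{4}$$

Applying $J^\downarrow$ to $\lambda u=Lu$ gives $\lambda v=J^\downarrow LJ^\uparrow v+J^\downarrow L_{\rm reg}q$, again by (2). Thus

$$\|(\lambda-\underline L)v\|\leqslant\varepsilon+b\|q\|. \tag{5}$$

Since $\psi(L)u=\psi(\lambda)u$, we have

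$$D(\psi)u=\psi(\lambda)\,q+J^\uparrow\big(\psi(\lambda)-\psi(\underline L)\big)v.$$

Apply (3) to both terms, expanding $v$ in an orthonormal eigenbasis of $\underline L$ for the second. With (4) and (5), this yields

$$\|D(\psi)u\|\leqslant\frac M{1+\lambda}\Big(\|q\|+\|(\lambda-\underline L)v\|\Big)\leqslant M\left(\frac{(1+b)^2}\gamma+\varepsilon\right).$$

Finally $\|D(\psi)\|^2\leqslant\sum_u\|D(\psi)u\|^2$, where $u$ runs over an orthonormal eigenbasis of $L$. □

## B GENERAL PROPAGATION MATRICES

**Corollary B.1.** *If $G_\omega$ collapses onto $\underline G$, then $\|D(\psi)\|\to0$ for every decaying filter $\psi$.*

*Proof.* Given $\eta>0$, choose a continuously differentiable $\varphi$ of bounded support with $\sup|\psi-\varphi|\leqslant\eta$. Then $\|D(\psi)\|\leqslant\|D(\varphi)\|+2\eta$, and $\|D(\varphi)\|\to0$ by Theorem A.1. □

**Example B.2.** The source takes its generalized functions $\hat\psi$ to be finite measures on $[0,\infty)$ (see its Appendix B.2). The associated propagation matrix is $\psi(L)$, where $\psi(x)=\int e^{-tx}\,d\hat\psi(t)$. By dominated convergence, $\psi$ is continuous and tends to $\hat\psi(\{0\})$ at infinity. It is therefore a decaying filter exactly when $\hat\psi$ has no point mass at zero.

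## C PROOF OF THE CONVERGENCE THEOREM

Let $\widetilde T_k=J^\uparrow\psi_k(\underline L)J^\downarrow$. With these matrices, the fine network reproduces the coarse one exactly.

**Lemma C.1.** *We have $\Phi(\widetilde T,X)=J^\uparrow\Phi(\Psi(\underline L),J^\downarrow X)$ and $\Omega(\Phi(\widetilde T,X))=\underline F$.*

*Proof.* The map $J^\uparrow$ only repeats rows. So for every $Y$,

$$\rho\Big(\sum_k\widetilde T_kYW_k^\ell+\mathbb 1\beta^\ell\Big)=J^\uparrow\rho\Big(\sum_k\psi_k(\underline L)\,J^\downarrow Y\,W_k^\ell+\mathbb 1\beta^\ell\Big).$$

When the layers are composed, the inner factors $J^\downarrow J^\uparrow$ cancel, which gives the first identity. The second follows because $\underline\mu_R=\sum_{i\in R}\mu_i$ implies $\Omega(J^\uparrow Z)=\Omega(Z)$. □

*Proof of Theorem 3.2.* The maps $T\mapsto\Phi(T,X)$ and $T\mapsto\Omega(\Phi(T,X))$ do not depend on $\omega$. They are compositions of polynomial and Lipschitz maps, and hence Lipschitz on the bounded set $\{T:\|T_k\|\leqslant\sup|\psi_k|\text{ for all }k\}$. This set contains $\Psi(L_\omega)$ and $\widetilde T$. By Lemma C.1, both quantities in the theorem are therefore at most a constant times

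$$\max_k\|\psi_k(L_\omega)-\widetilde T_k\|=\max_k\|D(\psi_k)\|.$$

Corollary B.1 gives the convergence, and Theorem A.1 gives the rate. □

## D ADDITIONAL QUANTITATIVE CONSIDERATIONS

Throughout this appendix, $m=\sum_i\mu_i$.

**Molecular graphs:** In the source's QM7 setting, $\mu_i=Z_i$ and $A_{ij}=Z_iZ_j/|\vec x_i-\vec x_j|$. A cluster consists of a heavy atom and its hydrogens, and is contracted towards the heavy atom by the factor $\omega$. All distances within it are divided by $\omega$, so $\gamma$ is proportional to $\omega$.

Atoms in distinct clusters $R,P$ lie at distance $d_{RP}+\mathcal O(1/\omega)$, where $d_{RP}>0$ is the distance between the heavy atoms. Hence

$$\sum_{i\in R,\,j\in P}A_{ij}=\frac{\underline\mu_R\,\underline\mu_P}{d_{RP}}+\mathcal O(1/\omega).$$

The leading term is the coarse Coulomb weight. So these graphs collapse with $\varepsilon=\mathcal O(1/\omega)$, and both architectures of the source satisfy $\|F_\omega-\underline F\|=\mathcal O(1/\omega)$.

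**Optimality of the rate:** In Example 2.2, take $\psi(x)=1/(1+x)$. Then $\varepsilon=0$ and $|F_\omega-\underline F|=1/(1+\gamma)$, so the order $1/\gamma$ in Theorem 3.2 cannot be improved.

**Heat kernels:** Suppose each cluster is connected by edges of weight at least $w$. Let $q\neq0$ satisfy $J^\downarrow q=0$, and let $i$ maximize $|q_i|$. Some node $j$ in the same cluster has $q_iq_j\leqslant0$. Cauchy–Schwarz along a path from $i$ to $j$ gives

$$\|q\|^2\leqslant m\,(q_i-q_j)^2\leqslant\frac{mN}w\,\langle q,L_{\rm high}q\rangle.$$

Thus $\gamma\geqslant w/(mN)$. For $\varepsilon=0$ and fixed $t>0$, Theorem A.1 now yields $\|e^{-tL}-J^\uparrow e^{-t\underline L}J^\downarrow\|=\mathcal O(1/w)$, which is estimate (1) of the source.

**Resolvents:** Theorem A.3 of the source states a resolvent bound that is linear in $b$. The operator forms of (4) and (5) give such a bound, with no factor $\sqrt N$. Let $\varepsilon=0$ and $s>0$, and put $S=(L+s)^{-1}$, $\underline S=(\underline L+s)^{-1}$ and $Q=Id-J^\uparrow J^\downarrow$. Multiplying $J^\downarrow L-\underline LJ^\downarrow=J^\downarrow L_{\rm reg}Q$ by $\underline S$ on the left and $S$ on the right gives $\underline SJ^\downarrow-J^\downarrow S=\underline SJ^\downarrow L_{\rm reg}QS$. Hence

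$$S-J^\uparrow\underline SJ^\downarrow=(Id-J^\uparrow\underline SJ^\downarrow L_{\rm reg})\,QS.$$

We have $\|L_{\rm reg}x\|^2\leqslant b\langle x,Lx\rangle$ and $\lambda/(\lambda+s)^2\leqslant1/(4s)$. So $L_{\rm reg}S$ and $L_{\rm reg}J^\uparrow\underline S$ both have norm at most $\kappa=\sqrt{b/(4s)}$. By (2), $\gamma\|QS\|\leqslant\|LS\|+\|L_{\rm reg}S\|\leqslant1+\kappa$. Therefore

$$\|S-J^\uparrow\underline SJ^\downarrow\|\leqslant\frac{(1+\kappa)^2}\gamma\leqslant\frac{2+b/(2s)}\gamma.$$

This is $\mathcal O(b/\gamma)$ when $b$ is bounded away from zero. A term independent of $b$ is unavoidable, since $b=0$ in Example 2.2.

**The network constant:** Give feature matrices the norm $\|X\|^2=\sum_{i,j}\mu_iX_{ij}^2$, and let $\rho(0)=0$. Assume $\|\psi_k(L)\|,\|\psi_k(\underline L)\|\leqslant C$, $\sum_k\|W_k^\ell\|\leqslant W$, $\|\mathbb 1\beta^\ell\|\leqslant B$ and $CW>1$. Put $a=\|X\|+B/(CW-1)$ and $\delta=\max_k\|D(\psi_k)\|$.

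The recursion $\|X^\ell\|\leqslant CW\|X^{\ell-1}\|+B$ gives $\|X^\ell\|\leqslant(CW)^\ell a$. Let $e_\ell$ be the distance between the layer-$\ell$ features computed with $\Psi(L)$ and with $\widetilde T$. Then $e_0=0$ and $e_\ell\leqslant CWe_{\ell-1}+\delta W(CW)^{\ell-1}a$. Since $\Omega$ is $\sqrt m$-Lipschitz by Cauchy–Schwarz,

$$e_K\leqslant KC^{K-1}W^Ka\,\delta,\qquad\|F_\omega-\underline F\|\leqslant\sqrt m\,e_K.$$

The first constant is the one derived in the proof of the source's Theorem C.2. The statements of its Theorems C.2 and C.3 print the exponents of $C$ and $W$ interchanged.
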